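# Gaussian broadcast with one noise source and one feedback link can keep its full pre-log under unknown gains

Claude

*Autonomous unpublished manuscript*

*Abstract*—Suppose that the noises of a $K$-user scalar Gaussian broadcast channel are distinct nonzero multiples of one noise sequence. Noiseless feedback from a single receiver is known to yield a pre-log of $K$, through schemes tuned to the exact multiples, or gains. We assume instead that the gain of each receiver without feedback is constant in time and known only to lie in a compact set not containing zero. We find the capacity region of this channel at every power. If the receivers' sets of possible gains are pairwise disjoint, all receivers attain their worst-case single-user capacities at once, and the pre-log is still $K$. Linear schemes with Gaussian signaling have pre-log at most one as soon as each unknown gain can range over an interval. Our scheme uses a nonlinear feedback recursion whose slope depends on the scale, as in the construction of Besicovitch sets.

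## I. INTRODUCTION

Feedback can enlarge the capacity region of a broadcast channel [1], [2]. Wigger and Gastpar [3] showed that it can even double the pre-log of the scalar Gaussian broadcast channel, provided that the two noises are fully anti-correlated. Ardestanizadeh, Minero, and Franceschetti [4] obtained pre-log $K$ with $K$ receivers for a particular noise covariance of rank one. Gastpar, Lapidoth, Steinberg, and Wigger [5] then treated every known covariance of rank one with positive variances. The pre-log is the number of distinct noises, and for two distinct noises the sum-rate capacity approaches the sum of the single-user capacities at high power.

It is observed in [3, Sec. IV-A] and [5, Notes 3 and 6] that one feedback link is enough, because the transmitter can compute the remaining outputs. That computation needs the exact gains with which the noise reaches the receivers. If the noise comes from an outside interferer, as suggested in [3], the transmitter has no way to measure the gain at a receiver that sends nothing back. We ask how much of the pre-log is left when this gain is known only roughly.

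There is reason to expect that the whole increase is lost. For the multi-antenna broadcast channel without output feedback, Lapidoth, Shamai, and Wigger [6] conjectured that finite-precision channel knowledge reduces the pre-log to one. Davoodi and Jafar [7] proved this for fading with bounded joint densities. Finitely many channel states need not cause such a collapse [8], [9], and Gou, Jafar, and Wang [8] singled out a continuum of states as the main unresolved case. In our setting, linear feedback schemes with Gaussian signaling do collapse under interval uncertainty (Proposition 1).

The main result is that the capacity does not collapse. For example, let $Y_1=X+Z$ and $Y_2=X-\sigma Z$, where $Z$ has unit variance, only $Y_1$ is fed back, and $\sigma$ is an unknown constant in $[1/2,2]$. At every power $P$, the rates $\frac12\log(1+P)$ and $\frac12\log(1+P/4)$ can be approached simultaneously. Theorem 1 gives the capacity region for any number of receivers and any compact sets of nonzero constant gains. To our knowledge, no pre-log above one was previously known when the gains at the silent receivers range over intervals.

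The scheme draws on several earlier ideas. It starts from a message point, as in [10], and retransmits past noise, as in [1], [5]. It uses a function with different slopes at different scales, a device from constructions of Besicovitch sets [11], [12]. An estimation error grows until it meets a suitable slope, much as in universal adaptive control [13], although our transmitter never observes this error. The last phase is the usual code for receivers with side information [14]. The new step is Lemma 1, which creates this side information, for a continuum of gains, in a negligible fraction of the channel uses.

## II. THE MODEL

For the time-$t$ input $x_t\in\mathbb R$, Receiver $k$ observes

$$Y_{k,t}=x_t+g_kZ_t,\qquad k\in\{1,\dots,K\}, \tag{1}$$

where $\{Z_t\}$ is iid standard Gaussian. The gain $g_k$ does not change with time and lies in a nonempty compact set $\mathcal G_k\subset\mathbb R\setminus\{0\}$. We normalize $\mathcal G_1=\{1\}$. All terminals know the sets, and none is told $g_2,\dots,g_K$. Anti-correlated noises correspond to $K=2$ and $g_2<0$.

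The messages $M_k$ are independent and uniform on $\{1,\dots,\lfloor 2^{nR_k}\rfloor\}$. Only Receiver 1 has a feedback link, which is noiseless. Thus

$$X_t=f_t^{(n)}(M_1,\dots,M_K,\mathbf Y_1^{t-1}),\qquad \frac1n\sum_{t=1}^n\mathsf E[X_t^2]\le P. \tag{2}$$

Equivalently, $X_t$ is a function of the messages and of $\mathbf Z^{t-1}$. Receiver $k$ guesses $M_k$ from $\mathbf Y_k^n$. A rate tuple is achievable if, for some sequence of codes, the average probability of error tends to zero uniformly over $\mathcal G_1\times\dots\times\mathcal G_K$. The capacity region is the closure of the set of achievable tuples.

Logarithms are to base two. We write

$$\mathcal G=\bigcup_k\mathcal G_k,\qquad \Gamma=\max_{g\in\mathcal G}|g|,\qquad c(g)=\frac12\log\Big(1+\frac P{g^2}\Big).$$

The inputs do not depend on the gains. We can therefore write $\mathbf Y(g)=\mathbf X+g\mathbf Z$ for the outputs that a receiver with gain $g$ would see.

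## III. THE MAIN RESULT

*Definition 1:* Let $C(P)$ be the largest value of $\sum_kR_k$ in the capacity region. The pre-log is

$$\kappa=\varlimsup_{P\to\infty}\frac{C(P)}{\frac12\log(1+P)}.$$

Without feedback the channel is stochastically degraded and the pre-log is one. We first show that the usual feedback schemes do no better under interval uncertainty.

A *linear scheme with Gaussian signaling* of length $n$ sends $\mathbf X=\mathbf V+\mathsf B\mathbf Z$, where $\mathsf B$ is strictly lower triangular and $\mathsf E\|\mathbf X\|^2\le nP$. Message $k$ is carried by a vector $\mathbf U_k$. The vectors $\mathbf V,\mathbf U_1,\dots,\mathbf U_K$ are centered, jointly Gaussian, and independent of the noise. We credit the scheme with Marton's sum-rate [15],

$$R_{\rm lin}=\frac1n\sum_{k=1}^K\Big(\inf_{g\in\mathcal G_k}I(\mathbf U_k;\mathbf Y(g))-I(\mathbf U_k;\mathbf U_{k+1},\dots,\mathbf U_K)\Big). \tag{3}$$

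This allows Gaussian dirty-paper coding. It also bounds the rates obtained from linear estimates of linearly encoded message points, as in [2]–[5], since those rates depend only on second moments. It does not cover linear feedback combined with arbitrary outer codes, the wider class of [16].

*Proposition 1:* If each of $\mathcal G_2,\dots,\mathcal G_K$ contains an interval of length $w>0$, then every linear scheme with Gaussian signaling satisfies

$$R_{\rm lin}\le\frac12\log(P+\Gamma^2)+(K-1)\log\frac{8\Gamma}{w}. \tag{4}$$

The proof is in Appendix C. For unrestricted codes we have the following.

*Theorem 1:* For every $P>0$, the capacity region of the channel of Section II consists of the nonnegative tuples satisfying

$$\sum_{k:\,g\in\mathcal G_k}R_k\le c(g)\qquad\text{for all }g\in\mathcal G. \tag{5}$$

Thus receivers compete for rate only if they might be observing the very same sequence.

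*Corollary 1:* If the sets $\mathcal G_k$ are pairwise disjoint, the capacity region is the box $0\le R_k\le\min_{g\in\mathcal G_k}c(g)$, and $\kappa=K$. Otherwise $\kappa\le K-1$.

The converse to Theorem 1 is short. Fix $g\in\mathcal G$ and set $g_k=g$ whenever $g\in\mathcal G_k$. All these receivers decode from $\mathbf Y(g)$. Since $X_t$ is independent of $Z_t$, we have $h(\mathbf Y(g))\le\frac n2\log 2\pi e(P+g^2)$. With $\mathbf M$ denoting all the messages,

$$h(\mathbf Y(g)\mid\mathbf M)\ge\sum_th(Y_t(g)\mid\mathbf M,\mathbf Z^{t-1})=\frac n2\log2\pi eg^2 .$$

Hence $I(\mathbf M;\mathbf Y(g))\le nc(g)$, and Fano's inequality gives (5).

Achievability is proved in Section V and Appendices A and B.

## IV. SOME EXTENSIONS

### A. Only a Bound on the Gain

If the convergence need not be uniform in the gain, even its sign may be unknown.

*Corollary 2:* Let $K=2$, $\sigma>0$, $R_1<c(1)$, and $R_2<c(\sigma)$. There is one sequence of codes with these rates whose probability of error tends to zero for each $g_2\in[-\sigma,\sigma]\setminus\{0,1\}$.

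To see this, apply Theorem 1, for large $i$, to

$$\mathcal G_2^{(i)}=\{g:\ 1/i\le|g|\le\sigma,\ |g-1|\ge1/i\}.$$

Choose increasing block-lengths $n_i$ from which on the $i$-th sequence of codes has error probability below $1/i$. Use that sequence for $n_i\le n<n_{i+1}$.

### B. Residual Noise

Suppose that Receivers $2,\dots,K$ also suffer independent white Gaussian noises of variance $\tau^2>0$. The noise covariance is then nonsingular, so for fixed $\tau$ the pre-log is one by the cooperative bound, as in [3]. At a fixed power, however, the rates of Theorem 1 persist.

*Theorem 2:* Fix $P$, the sets $\mathcal G_k$, and positive rates satisfying (5) strictly. These rates are achievable for all sufficiently small $\tau>0$. Proposition 1 holds for every $\tau$, with $P+\Gamma^2+\tau^2$ in place of $P+\Gamma^2$.

The two parts are proved at the ends of Section V and Appendix C. Now take $\mathcal G_2,\dots,\mathcal G_K$ to be disjoint intervals avoiding $0$ and $1$, then $P$ large, and then $\tau$ small. This gives channels with nonsingular noise on which general codes beat all linear schemes with Gaussian signaling by any prescribed factor less than $K$.

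The admissible $\tau$ depends on $P$, and we have not determined how large it can be. Our results also do not address gains that change from symbol to symbol.

## V. ENCODING SCHEME AND ANALYSIS

The scheme first replaces each message by a label that depends on the message and on the noise. In the case of disjoint sets, this short phase has two effects. Every *other* receiver can compute the label from its own outputs, and the intended receiver could recover the message if it were told the label. The labels are then broadcast together, and each receiver has only its own label left to decode.

### A. Relabeling

*Definition 2:* A $(\nu,q,q')$-*relabeling* takes a word $m\in\{0,\dots,2^q-1\}$ and uses the channel $\nu$ times. Its inputs $X_t(m,\mathbf Z^{t-1})$ satisfy $\mathsf E[X_t^2]\le P$ for every $m$ and $t$. It produces a label $T(m,\mathbf Z^\nu)\in\{0,\dots,2^{q'}-1\}$ at the transmitter. The relabeling is

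- *$\epsilon$-transparent at $g$* if there is a function of $\mathbf Y(g)$ that, for every $m$, equals $T$ with probability at least $1-\epsilon$;
- *invertible at $g$* if $m$ is a function of $(T,\mathbf Y(g))$.

These functions may depend on $g$.

*Lemma 1:* Let $\mathcal H$ and $\mathcal I$ be disjoint compact subsets of $\mathbb R\setminus\{0\}$, and let $0<\epsilon<1$. For all sufficiently large $q$ there is a $(\nu,q,q')$-relabeling with

$$\nu\le\epsilon q,\qquad q\le q'\le(1+\epsilon)q$$

that is $\epsilon$-transparent at every $g\in\mathcal H$ and invertible at every $g\in\mathcal I$.

We describe the construction for the basic case, in which $\mathcal H\subset(a,b)$ and $\mathcal I\cap[a,b]=\emptyset$. It uses the nondecreasing staircase

$$\varphi(s)=\sum_{j=1}^LD^j\lfloor s/D^j\rfloor, \tag{6}$$

where $L$ and $D\ge2$ are integers, and positive parameters $\Lambda,\gamma,\beta_1,\dots,\beta_\nu$. The message point is $\theta=m2^{-q}$. The transmitter sends $X_1=0$ and forms the state $S_1=\theta+Z_1/\beta_1$. For $t=2,\dots,\nu$ it sets

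$$X_t=\beta_t\big(a\Lambda S_{t-1}+b\gamma\varphi(S_{t-1})\big), \tag{7}$$

$$S_t=\Lambda S_{t-1}+\gamma\varphi(S_{t-1})+Z_t/\beta_t. \tag{8}$$

The label is

$$T=\lfloor S_\nu/D^{L+1}\rfloor\bmod 2^{q'}. \tag{9}$$

Substituting $Z_t=(Y_t(g)-X_t)/g$ shows how the state looks to a receiver with gain $g$:

$$S_1=\theta+\frac{Y_1(g)}{g\beta_1},\qquad S_t=F_g(S_{t-1})+\frac{Y_t(g)}{g\beta_t}, \tag{10}$$

where

$$F_g(s)=u_g\Lambda s+v_g\gamma\varphi(s),\qquad u_g=1-\frac ag,\quad v_g=1-\frac bg. \tag{11}$$

The receiver can run (10) from any guess of $\theta$. For $g\notin[a,b]$ the coefficients $u_g$ and $v_g$ have the same sign, so different guesses move apart and produce different labels. For $g\in(a,b)$ they have opposite signs. At scales between $D^\ell$ and $D^{\ell+1}$ the staircase acts like a line of slope $\ell$, and for one $\ell$, depending on $g$, the two terms of $F_g$ nearly cancel. The error of a wrong guess stops growing at that scale, which is too fine to affect the label. Appendix A makes this precise.

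The receivers do not know their gains exactly. The next lemma, proved in Appendix B, shows that an estimate suffices.

*Lemma 2:* Suppose a relabeling is $\epsilon$-transparent at $h$ (respectively, invertible at $h$). Then there are a radius $r>0$ and a single decoder that recovers $T$ from $\mathbf Y(g)$ (respectively, $m$ from $(T,\mathbf Y(g))$) with error probability at most $2\epsilon$, for every $m$ and every $g$ with $|g-h|<r$. This remains true if independent Gaussian noise of standard deviation less than $r$ is added to the outputs.

### B. The Four Phases

Positive tuples satisfying (5) strictly are dense in the region. Fix one, and let $R=\sum_kR_k$. For $h\in\mathcal G$ put $J(h)=\{k:\operatorname{dist}(h,\mathcal G_k)<\eta\}$, where $\eta\in(0,1]$ is so small that

$$\sum_{k\in J(h)}R_k<c(|h|+\eta)\qquad\text{for all }h\in\mathcal G. \tag{12}$$

Such an $\eta$ exists. Otherwise there would be violations with $\eta_i\to0$, $h_i\to h$, and a fixed index set $J$. Then $h\in\mathcal G_k$ for all $k\in J$ and $\sum_{k\in J}R_k\ge c(h)$, contrary to strictness.

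Fix $0<\epsilon<1/7$. For each user $j$, apply Lemma 1 with

$$\mathcal H=\{h\in\mathcal G:\operatorname{dist}(h,\mathcal G_j)\ge\eta\},\qquad\mathcal I=\mathcal G_j .$$

Use a common word length $q\ge1/\epsilon$, and call the label length $q_j$.

For each $k$ and $h\in\mathcal G_k$, Lemma 2 provides decoders for the labels of all users $j\notin J(h)$ and for the words of user $k$, with a common radius $r_{k,h}\le\eta/2$. Cover $\mathcal G_k$ by finitely many of the intervals $|g-h|<r_{k,h}/3$. We call their centers the *nominal gains* of Receiver $k$. Everything chosen so far stays fixed as the block-length grows.

Let $N$ be large and $N_k=\lfloor NR_k/q_k\rfloor$. Over an alphabet of size $2^p$ with $p\ge1/\epsilon$, a Hamming ball of radius $6\epsilon N_k$ in length $N_k$ has at most $2^{N_k(1+6\epsilon p)}\le2^{7\epsilon pN_k}$ elements. Greedy selection and greedy coloring therefore give:

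- a set of at least $2^{(1-7\epsilon)qN_k}$ strings of $N_k$ words, at pairwise distance greater than $6\epsilon N_k$, which represent the messages of user $k$;
- a coloring of all strings of $N_k$ labels with at most $2^{7\epsilon NR_k}$ colors, in which distinct strings within distance $6\epsilon N_k$ have different colors.

The transmission is as follows.

1. *Training.* For $\lceil\sqrt N\rceil$ channel uses, send $X_1=0$ and then $X_t=\sqrt PZ_{t-1}$.
2. *Relabeling.* For each $k$, relabel each of the $N_k$ words of $M_k$ on fresh channel uses. This gives a label string $\mathbf T_k$ with at most $2^{NR_k}$ possible values. The phase takes at most $\epsilon NR$ channel uses.
3. *Colors.* Send the colors of $\mathbf T_1,\dots,\mathbf T_K$ as a common message in $\lceil14\epsilon NR/c(\Gamma+1)\rceil$ channel uses.
4. *Labels.* Send a codeword of length $N$ indexed by $(\mathbf T_1,\dots,\mathbf T_K)$.

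In Phases 3 and 4 all codewords have average power $P$. Hence every phase meets the power constraint.

### C. Analysis

We use two facts about nearest-neighbor decoding. First, codewords drawn independently and uniformly from the sphere of power $P$, at a rate below $c(\sigma)$, have vanishing expected error probability in Gaussian noise of variance $\sigma^2$ [17]. By symmetry this holds for any distribution of the transmitted index. Second, for a fixed codebook, lowering the noise variance cannot increase the error probability, because each decoding cell is convex and contains its codeword.

These facts give a Phase 3 code that is reliable for all $g\in\mathcal G$.

For Phase 4, consider a nominal gain $h$ and a decoder that is given $\mathbf T_j$ for all $j\notin J(h)$. It chooses among at most $2^{N\sum_{j\in J(h)}R_j}$ codewords. By (12), its expected error probability vanishes at noise variance $(|h|+\eta)^2$. There are finitely many nominal gains, and the law of the labels depends neither on the gains nor on the codebook. So one codebook is reliable for all nominal gains $h$ and all $|g|\le|h|+\eta$.

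Now let Receiver $k$ have gain $g\in\mathcal G_k$. Each of the following steps succeeds with probability tending to one, uniformly in $g$.

*Step 1.* In Phase 1, the products $Y_{k,t}Y_{k,t+1}/\sqrt P$ have mean $g$ and bounded variance, and they are independent at lags above two. By Chebyshev's inequality, their average $\hat g$ is within a third of the smallest nominal radius from $g$. The receiver picks a nominal gain $h$ with $|\hat g-h|<2r_{k,h}/3$. One exists by the covering, and it satisfies $|g-h|<r_{k,h}$.

*Step 2.* For each $j\notin J(h)$, the receiver estimates the entries of $\mathbf T_j$ with the decoder belonging to $h$. Given the messages and $h$, the errors are independent and each has probability at most $2\epsilon$. By Hoeffding's inequality there are at most $3\epsilon N_j$ of them. Then $\mathbf T_j$ is the only string of the announced color within distance $3\epsilon N_j$ of the estimate, so the receiver recovers it.

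*Step 3.* Knowing these strings, the receiver decodes Phase 4. Since $k\in J(h)$, it obtains $\mathbf T_k$.

*Step 4.* From $\mathbf T_k$ and its Phase 2 outputs it estimates the words of $M_k$. Applied to the true labels, the decoder makes at most $3\epsilon N_k$ errors, as in Step 2. The minimum distance of the message set then determines $M_k$.

The block-length is at most $N\big(1+\epsilon R+14\epsilon R/c(\Gamma+1)\big)+o(N)$, and other block-lengths are handled by padding. User $k$ receives at least $\frac{1-7\epsilon}{1+\epsilon}NR_k-q$ bits. Letting $N\to\infty$ and then $\epsilon\to0$ proves Theorem 1. ∎

For the first part of Theorem 2, start from a slightly larger tuple and fix $\epsilon$ small enough to deliver the desired rates. Let $\tau$ be smaller than all the nominal radii. The residual noise does not change the mean in Step 1, and Lemma 2 covers Steps 2 and 4. Phases 3 and 4 remain reliable because $\sqrt{g^2+\tau^2}\le|h|+\eta\le\Gamma+1$. ∎

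## APPENDIX

### A. Proof of Lemma 1

We first treat the basic case $\mathcal H\subset(a,b)$, $\mathcal I\cap[a,b]=\emptyset$.

*Parameters.* By compactness there is an integer $A\ge2$ such that $|u_g|$ and $|v_g|$ lie in $[1/A,A]$ for all $g\in\mathcal H\cup\mathcal I$. The product $u_gv_g=(g-a)(g-b)/g^2$ is negative on $\mathcal H$ and positive on $\mathcal I$. Choose an integer $\Lambda>A$ with

$$\frac1{\log(\Lambda/A)}<\epsilon,\qquad\frac{\log(3A^3\Lambda)}{\log(\Lambda/A)}<1+\epsilon. \tag{13}$$

Set $\gamma=1/(4A)$, $L=4A^3\Lambda$, $D=q^2$, and

$$\nu=1+\left\lceil\frac{q+(L+1)\log D}{\log(\Lambda/A)}\right\rceil,\qquad q'=\big\lceil(\nu-1)\log(3A^3\Lambda)\big\rceil. \tag{14}$$

Since $L$ does not depend on $q$, (13) gives $\nu\le\epsilon q$ and $q\le q'\le(1+\epsilon)q$ for large $q$.

Choose $\beta_1,\beta_2,\dots$ successively in $(0,D^{-(L+1)}]$. The state $S_{t-1}$ does not depend on $\beta_t$, and it has a finite second moment because $\varphi$ grows linearly. So $\beta_t$ can be taken small enough that $\mathsf E[X_t^2]\le P$ for all of the finitely many words $m$.

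We shall use that $\gamma|v_g|\le1/4$, that $\sum_{j\le\ell}D^j\le2D^\ell$, and that for all real $s$ and $e$,

$$\Big|D^j\lfloor(s+e)/D^j\rfloor-D^j\lfloor s/D^j\rfloor-e\Big|<D^j. \tag{15}$$

*Invertibility.* Let $g\in\mathcal I$. The two terms of $F_g$ are monotone in the same direction, so

$$|F_g(s+e)-F_g(s)|\ge(\Lambda/A)|e|.$$

In the other direction, (15) gives

$$|F_g(s+e)-F_g(s)|\le A\Lambda|e|+\tfrac14\big(L|e|+2D^L\big)\le3A^3\Lambda\max\{|e|,D^L\}.$$

Run (10) with the same outputs from two distinct message points. The initial states differ by at least $2^{-q}$ and by less than $1$. By the two bounds and (14), the final states $s,s'$ satisfy

$$D^{L+1}\le(\Lambda/A)^{\nu-1}2^{-q}\le|s-s'|\le(3A^3\Lambda)^{\nu-1}D^L\le2^{q'}D^L.$$

Hence $\lfloor s/D^{L+1}\rfloor$ and $\lfloor s'/D^{L+1}\rfloor$ differ by at least $1$ and by less than $2^{q'}/D+1\le2^{q'}$. The two labels are therefore different. The true word is the only one for which (9) and (10) reproduce $T$.

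*The state avoids grid points.* Given $m$ and $\mathbf Z^{t-1}$, the state $S_t$ is Gaussian with standard deviation $1/\beta_t\ge D^{L+1}$. Its density $f$ is unimodal, so for $0<\delta\le D^{L+1}$ and every $x$,

$$\sum_{i\in\mathbb Z}f(x+i\delta)\le\frac1\delta+\max f\le\frac2\delta.$$

Integrating over $|x|\le\delta/D$ yields

$$\Pr\big[\operatorname{dist}(S_t,\delta\mathbb Z)\le\delta/D\big]\le4/D. \tag{16}$$

*Transparency.* Let $g\in\mathcal H$ and

$$\ell=\left\lceil\frac{\Lambda|u_g|}{\gamma|v_g|}\right\rceil .$$

Then $1\le\ell\le L$. Because $u_g$ and $v_g$ have opposite signs, $|u_g\Lambda+v_g\gamma\ell|\le\gamma|v_g|\le1/4$.

Suppose that $|e|\le D^\ell$ and $\operatorname{dist}(s,D^{\ell+1}\mathbb Z)>D^\ell$. No multiple of $D^{\ell+1}$ lies between $s$ and $s+e$, so the terms of (6) with $j>\ell$ agree at these two points. Applying (15) to the other $\ell$ terms,

$$|F_g(s+e)-F_g(s)|\le|u_g\Lambda+v_g\gamma\ell|\,|e|+2\gamma|v_g|D^\ell\le\tfrac14D^\ell+\tfrac12D^\ell<D^\ell. \tag{17}$$

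The receiver runs (10) from the guess $\theta=0$ and obtains states $\hat S_t$. Initially $|\hat S_1-S_1|<1\le D^\ell$. Suppose that

$$\operatorname{dist}(S_t,D^{\ell+1}\mathbb Z)>D^\ell\ \text{ for all }t<\nu,\qquad\operatorname{dist}(S_\nu,D^{L+1}\mathbb Z)>D^L. \tag{18}$$

By (17) and induction, $|\hat S_\nu-S_\nu|\le D^\ell\le D^L$. The last condition in (18) then shows that $\hat S_\nu$ and $S_\nu$ give the same label. By (16), condition (18) fails with probability at most $4\nu/D\le4/q$, which is below $\epsilon$ for large $q$. This settles the basic case.

*The general case.* If $\mathcal H$ is empty, send a single zero and take $T=m$. Otherwise, by compactness, $\mathcal H$ is a union of finitely many compact sets $\mathcal H_1,\dots,\mathcal H_d$, each lying in an open interval whose closure misses $\mathcal I$. Choose $\epsilon'>0$ with $(1+\epsilon')^d\le1+\epsilon$ and $d\epsilon'(1+\epsilon')^d\le\epsilon$.

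Run the basic relabelings for $(\mathcal H_1,\mathcal I),\dots,(\mathcal H_d,\mathcal I)$ in succession, with parameter $\epsilon'$ and fresh channel uses. Each stage takes the previous label as its word, and the last label is $T$. Word lengths never decrease, so all stages exist for large $q$. The choice of $\epsilon'$ gives the required bounds on $\nu$ and $q'$.

For $g\in\mathcal I$, invert the stages in reverse order. For $g\in\mathcal H_i$, the receiver finds the $i$-th label with probability at least $1-\epsilon'$, because the noise of that stage is independent of its word. It can then compute all later labels. Indeed, a receiver that knows the word of a stage computes $X_t$ and $Z_t=(Y_t(g)-X_t)/g$ recursively, and hence the label of that stage. ∎

### B. Proof of Lemma 2

Consider transparency. Let $\mathcal D_i\subset\mathbb R^\nu$ be the set on which the given decoder outputs the label $i$. There are finitely many words and labels, and finite Borel measures are inner regular. So there are compact sets $\mathcal D_i'\subset\mathcal D_i$ with

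$$\Pr[\mathbf Y(h)\in\mathcal D_T']\ge1-3\epsilon/2\qquad\text{for every }m.$$

These sets are disjoint and hence at mutual distance at least some $\rho>0$.

Let the new decoder output the index of the nearest $\mathcal D_i'$. It is correct whenever $\mathbf Y(h)\in\mathcal D_T'$ and its observation is at distance less than $\rho/2$ from $\mathbf Y(h)$. That distance is $\|(g-h)\mathbf Z+\tau\mathbf W\|$, where $\tau\mathbf W$ is the added noise, if any. For $|g-h|<r$ and $\tau<r$ it is at most $r(\|\mathbf Z\|+\|\mathbf W\|)$. For small $r$ this is below $\rho/2$ with probability at least $1-\epsilon/2$.

For invertibility, apply the same argument for each value of the label to the sets on which the given decoder outputs the various words. ∎

### C. Proof of Proposition 1

For $0\le k\le K$ let $\Sigma_k$ be the conditional covariance of $\mathbf V$ given $\mathbf U_{k+1},\dots,\mathbf U_K$, and define

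$$p_k(g)=\det\big(\Sigma_k+(\mathsf B+g\mathsf I)(\mathsf B+g\mathsf I)^{\mathsf T}\big).$$

This is a polynomial of degree $2n$. Since $\mathsf B$ is strictly lower triangular, $p_k(g)\ge g^{2n}$. For any $g_k\in\mathcal G_k$, the $k$-th summand in (3) is at most

$$I(\mathbf U_k;\mathbf Y(g_k)\mid\mathbf U_{k+1},\dots,\mathbf U_K)=\frac12\log\frac{p_k(g_k)}{p_{k-1}(g_k)}.$$

Summing and regrouping, with $g_1=1$,

$$nR_{\rm lin}\le\frac12\log\frac{p_K(g_K)}{p_0(1)}+\frac12\sum_{k=2}^K\log\frac{p_{k-1}(g_{k-1})}{p_{k-1}(g_k)}. \tag{19}$$

Here $p_0(1)\ge1$. Also, $p_K(g_K)$ is the determinant of the covariance of $\mathbf Y(g_K)$, whose trace is at most $n(P+\Gamma^2)$. Hence $p_K(g_K)\le(P+\Gamma^2)^n$.

For $k\ge2$, let $g_k$ maximize $p_{k-1}$ over a closed interval of length $w$ in $\mathcal G_k$. By the extremal property of Chebyshev polynomials [18], a real polynomial $p$ of degree at most $d$ satisfies $|p(x)|\le(2|x|)^d\max_{[-1,1]}|p|$ for $|x|\ge1$. When the interval is rescaled to $[-1,1]$, the point $g_{k-1}$ has modulus at most $4\Gamma/w$. Therefore

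$$p_{k-1}(g_{k-1})\le(8\Gamma/w)^{2n}\,p_{k-1}(g_k),$$

and (19) gives (4).

With residual noise, add $\tau^2\mathsf I$ inside the determinants $p_1,\dots,p_K$. The expression for the conditional mutual information remains exact for $k\ge2$ and becomes an upper bound for $k=1$. The trace grows by $n\tau^2$, and the rest of the argument is unchanged. This proves the second part of Theorem 2. ∎
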